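# When DDPM Hallucinates More Than DDIM: A Majority Rule and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ashiq et al. (2026) explain mode interpolation in two steps: DDIM settles on one pair of modes and can stall at its midpoint, and the noise of DDPM frees it. We determine how far each step extends. Our main tool is a sharp majority rule. In every equal-weight isotropic Gaussian mixture, a mode whose responsibility exceeds 1/2 at one instant captures the DDIM trajectory. No such rule holds for pairs: one trajectory can stall at $\Theta(N^2)$ different pairs of $N$ well-separated modes in $\mathbb R^3$, and at exponentially many larger sets in higher dimension. We then allow arbitrary score errors in the undecided region between the modes. Against these errors DDIM is exactly minimax optimal among all bounded noise-injection policies, adaptive ones included. DDPM is strictly worse. It can hallucinate with probability near one on a score for which DDIM almost never does.

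## 1. Introduction

Diffusion models sometimes produce samples that lie between the modes of the data (Aithal et al., 2024). On trained networks, the deterministic DDIM sampler does this more often than the stochastic DDPM sampler.

Ashiq et al. (2026) study this gap for Gaussian mixtures. They assume that two modes dominate throughout the end of the reverse process, and show that DDIM can remain near their midpoint. They bound the probability that DDPM remains there, assuming that the drift points outward beyond a neighborhood of the midpoint. They close by proposing samplers that inject noise adaptively and flows that avoid the midpoint. This raises our question:

> *How much of the two-mode picture, and of the benefit of noise, survives without these assumptions?*

We replace the coordinate along one segment by the log-odds of one mode against all the others. Its evolution under DDIM has a definite sign as soon as that mode holds a majority. DDIM therefore never returns to the undecided region. Noise moves trajectories both out of that region and into it, and the second effect wins if the score is unreliable there.

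Our contributions are the following.

1. We find the exact responsibility at which DDIM commits to a mode, for every weight vector. It needs no assumption on separation, dimension or noise level (Theorem 4.1).
2. We show that dominance by $k\ge2$ modes does not persist, however large the margin. One trajectory can stall at $\Theta_k(N^k)$ sets of $k$ modes, which is the largest possible order (Theorem 4.2).
3. We prove a lower bound on the worst-case hallucination rate of every noise policy, and DDIM attains it (Theorem 5.2). We find the sharp price of noise for a fixed confidence threshold, and show that it is unbounded for a region of fixed probability (Theorem 5.3).

## 2. Problem Setting

**Notation**: The target is $\sum_{i=1}^N\pi_i\mathcal N(\mu_i,\sigma^2I)$ on $\mathbb R^d$, with $N\ge2$ distinct means and positive weights. We write $\ell=\min_{i\ne j}\|\mu_i-\mu_j\|$ and $\pi_{\min}=\min_i\pi_i$. The Shannon entropy of a probability vector is $\mathrm{Ent}$, and the standard Gaussian tail is $\bar\Phi$.

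**Diffusion Models**: We use the rescaled space and time of Ashiq et al. (2026, Lemma G.2), in which the means are static. Time $u$ increases along the sampler, and $[0,U]$ is a final window of the reverse process. The noise level is $\rho_u=\rho_0e^{-u}$, with $\rho_U=\sigma$. The marginal at time $u$ is
$$p_u=\sum_i\pi_i\,\mathcal N(\mu_i,\rho_u^2I).$$
The responsibilities, their log-odds and the denoiser are
$$\gamma_i(y,u)=\frac{\pi_i\,\mathcal N(y;\mu_i,\rho_u^2I)}{p_u(y)},\qquad A_i=\log\frac{\gamma_i}{1-\gamma_i},\qquad \hat\mu=\sum_i\gamma_i\mu_i .$$

Given a score $s$, the sampler is
$$dy_u=(1+\eta_u)\rho_u^2\,s(y_u,u)\,du+\sqrt{2\eta_u}\,\rho_u\,dW_u .\tag{1}$$
A *policy* $\eta\ge0$ is any bounded progressively measurable process, so it may react to the trajectory. DDIM is $\eta\equiv0$ and DDPM is $\eta\equiv1$ (Song et al., 2021). A *hybrid* uses $\eta=1$ on a fixed interval $[u_1,u_2]$ of positive length and $\eta=0$ elsewhere. In particular, DDPM is a hybrid.

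A sampler is *exact* if $s=\nabla\log p_u$. Exact DDIM is $\dot y=\hat\mu-y$, which is defined for all $u\ge0$.

## 3. Related Work

**Commitment in Diffusion Models**: For exact DDPM on point masses, the probability of ending at a mode is its current responsibility. Khilar (2026) uses this fact to measure commitment in trained models. For the ODE, Wan et al. (2025) and Baptista et al. (2025) prove capture inside Voronoi cells once the noise is small relative to the geometry of the data. Ashiq et al. (2026, Prop. 4.5 and Cor. 4.6) prove stability near a mode under a dominance margin of $2\log N+\Theta(1)$ and a separation that grows with dimension. These are the closest results to Theorem 4.1, which removes such conditions and has the optimal threshold. Theorem 4.2 borrows the idea of nested counters from Klee and Minty (1972).

**Hallucinations in Diffusion Models**: Aithal et al. (2024) and Z. Chen (2025) attribute interpolation to score smoothing. Salmona et al. (2022) and Bhosale et al. (2026) derive mass away from the data from Lipschitz constraints.

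Guarantees for the SDE usually assume a small average score error (S. Chen et al., 2023). Gupta et al. (2024) also allow rare large errors, at the cost of a union bound over steps. Cao et al. (2023) show that the ODE can beat a very noisy SDE when a perturbation occurs late. Ashiq et al. (2026, Prop. C.6) show that DDPM still escapes if the error is too small to reverse the outward drift. We restrict the location of the error and leave its size free, and we obtain the exact minimax rate.

## 4. DDIM Hallucinations

We first ask what can be concluded about an exact DDIM trajectory from its state at a single time. Since $\rho_0$ is arbitrary, we call that time $0$.

**Theorem 4.1 (Majority Rule).** *Let $\theta_i=\pi_i/(\pi_i+\pi_{\min})$, which is $1/2$ for equal weights.*

1. *If an exact DDIM trajectory has $g:=\gamma_i(y_0,0)>\theta_i$, then $\gamma_i(y_u,u)$ is strictly increasing, and for all $u\ge0$,*
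$$\|y_u-\mu_i\|\le e^{-u}\Big(\|y_0-\mu_i\|+\frac{2\rho_0^2}{\ell}\log\frac{g}{2g-1}\Big).$$
2. *For every weight vector, every $i$ and every $\theta<\theta_i$, there are means and a starting point with $\gamma_i(y_0,0)>\theta$ whose trajectory converges to another mode.*

*Proof Sketch*: The competitors pull the trajectory toward their weighted mean, while the falling noise level penalizes their weighted squared distance. By Jensen's inequality, the penalty wins when their total responsibility is below $1/2$. See Appendix B.1.

**Remark**: Suppose the weights are equal and a pair holds responsibility at least $1-\varepsilon$. Unless its two responsibilities differ by at most $\varepsilon$, the leader has a majority and the outcome is decided. Only near-ties remain, which is the midpoint regime of Ashiq et al. We next show that a near-tie does not even determine the pair.

**Theorem 4.2 (Many Successive Traps).** *Fix integers $k,n\ge2$ and $\varepsilon>0$. There are an equal-weight mixture of $N=kn$ modes in $\mathbb R^{2k-1}$, a window with $U=\log n$ and $\ell/\rho_0>1/\varepsilon$, and a nonempty open set of starting points with the following property.*

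*There are at least $(n-1)^k$ distinct $k$-element sets $S$ of modes, each with its own time interval, during which the exact DDIM trajectory satisfies*
$$\sum_i\Big|\gamma_i-\frac{\mathbf 1\{i\in S\}}{k}\Big|<\varepsilon,\qquad \Big\|y_u-\frac1k\sum_{i\in S}\mu_i\Big\|<\varepsilon .$$
*The members of each $S$ are more than $1$ apart, and the intervals cover all but an $\varepsilon$ fraction of the window.*

*Proof Sketch*: We place $k$ clusters of geometrically decreasing size at the vertices of a simplex, and choose a trajectory on which the clusters stay tied. The leading mode of each cluster acts as a digit. Its parity sets the direction in which the next digit counts. See Appendix B.2.

**Discussion**: For $k=2$, the trajectory stalls at $(N/2-1)^2$ of the $\binom N2$ pairs. During each stall, the dominance and separation inequalities of Ashiq et al. (Assumptions 4.1 and 4.4) hold with an arbitrarily large margin. Dominance therefore does not fix the pair, even if it holds at almost all times. For $n=5$, the trajectory visits $4^{N/5}$ sets while the noise falls by a factor of five.

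## 5. DDPM Hallucinations

From now on the weights are equal and $y_0\sim p_0$. We model a network that is accurate wherever one mode clearly leads, and unconstrained elsewhere. For a margin $a(u)>0$, define the *undecided region* and its initial mass:
$$R_u=\{y:\max_iA_i(y,u)<a(u)\},\qquad q=p_0(R_0).$$
Let $\mathcal S$ be the class of continuous scores, Lipschitz in $y$ uniformly in $u$, that equal $\nabla\log p_u$ outside $R_u$. The *hallucination* and *entry* events are
$$H=\{\max_iA_i(y_U,U)<a(0)\},\qquad M=\{y_u\in R_u\text{ for some }u\le U\}.$$
The worst-case hallucination rate of a policy is $h(\eta)=\sup_{s\in\mathcal S}\mathbb P(H)$.

On $H$, the squared distances to the two nearest modes differ by less than $2\sigma^2(a(0)+\log N)$. The output is therefore at least $\ell/2-\sigma^2(a(0)+\log N)/\ell$ from every mode.

**Assumption 5.1 (Margin).** *The function $a$ is $C^1$, $A_i(\mu_i,u)>a(u)$ for all $i$ and $u\le U$, and*
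$$0\le\dot a\le a+\frac{\ell^2}{2\rho_u^2}\tanh\frac a2 .\tag{2}$$

**Remark**: A constant margin qualifies if $\ell^2>2\rho_0^2(a+\log N)$. For two modes, $R_u$ is the slab of half-width $a(u)\rho_u^2/\ell$ around the bisector. With $a=2$, it contains the trapping neighborhood of Ashiq et al. (Prop. 4.7).

**Theorem 5.2 (DDIM Is Minimax).** *Suppose Assumption 5.1 holds.*

1. *For every $s\in\mathcal S$, DDIM returns the same sample as exact DDIM with probability at least $1-q$, and $\mathbb P(H)\le q$.*
2. *For all $\varepsilon>0$ and $\bar\eta<\infty$, there is one gradient field $s\in\mathcal S$ on which every policy bounded by $\bar\eta$ has $\mathbb P(H)\ge q-\varepsilon$.*
3. *For every hybrid, $h(\eta)$ equals the probability of $M$ under the exact score, and $h(\eta)>q$.*

*In particular, $\min_\eta h(\eta)=h(\mathrm{DDIM})=q<h(\mathrm{DDPM})$.*

*Proof Sketch*: The inequality behind the majority rule keeps DDIM out of $R_u$ once it is outside. For the lower bounds, we take the score of a density that overweights the undecided region. This traps a trajectory that enters, whatever noise is applied afterwards. See Appendix B.3.

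**Theorem 5.3 (Price of Noise).**

1. *Let $a\equiv\log\frac{\theta}{1-\theta}$, with $\theta\in(\frac12,1)$, satisfy Assumption 5.1. Every policy with values in $[0,1]$ has*
$$h(\eta)\le\frac{2\theta}{2\theta-1}\,q .$$
*For two modes, $h(\mathrm{DDPM})/q$ tends to this constant as $\ell/\rho_0\to\infty$ with $\theta$ and $U>0$ fixed.*
2. *Take two modes with $\ell^2>2a(0)\rho_0^2$, and let the right inequality in (2) be an equality. Then Assumption 5.1 holds, and $p_u(R_u)=q$ for every $u$. As $\ell/\rho_0\to\infty$ with $a(0)$ and $U>0$ fixed,*
$$h(\mathrm{DDPM})\ge(2-o(1))\,U\,q\log(1/q).$$
*As $\sigma\to0$ with $\ell$, $\rho_0$ and $a(0)$ fixed, $q$ is unchanged and $h(\mathrm{DDPM})\to1$.*

*Proof Sketch*: For $\eta\le1$, a majority responsibility is a submartingale. This bounds the entry probability through the chance that a confident decision is wrong, which we compare with $q$ by reflection. In part 2, entry reduces to a level crossing of an Ornstein–Uhlenbeck process. See Appendix B.4.

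**Discussion**: For every $\varepsilon>0$, part 2 gives a two-mode target and a Lipschitz score that is exact outside a set of probability at most $\varepsilon$ at each noise level. On this score, DDIM hallucinates with probability at most $\varepsilon$, and DDPM with probability at least $1-\varepsilon$.

## 6. Discussion

Our results limit both remedies proposed by Ashiq et al. Any process with marginal $p_0$ meets the undecided region with probability at least $q$, and exact DDIM meets it with probability exactly $q$. So no other flow with the same marginals avoids it better. Adaptive noise cannot lower the worst-case rate either. A guarantee that noise helps must use information about the learned score *inside* the undecided region, as their outward-drift condition does.

**Limitations and Future Work**: We work in continuous time and start the window from the correct marginal. Policies that distort that marginal beforehand are not covered. The trapping scores have large errors on a rare set, and we do not claim that training produces them. Our results are thus compatible with experiments that favor DDPM. The trajectories of Theorem 4.2 have positive but very small probability. It remains open which properties of training keep the learned drift pointing outward.

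## Appendix A. Helpful Lemmas

Fix a mode $i$. For $j\ne i$, set
$$z=\frac{y-\mu_i}{\rho_u},\quad v_j=\frac{\mu_i-\mu_j}{\rho_u},\quad L_j=\langle z,v_j\rangle+\tfrac12\|v_j\|^2,\quad \nu_j=\frac{\gamma_j}{1-\gamma_i},\quad \bar v=\mathbb E_\nu v .$$
Then
$$A_i=-\log\sum_{j\ne i}\frac{\pi_j}{\pi_i}e^{-L_j},\qquad L_j=A_i-\log\nu_j+\log\frac{\pi_j}{\pi_i},\qquad \rho_u\nabla A_i=\bar v .\tag{3}$$

**Lemma A.1.** *Let $D_i=\mathbb E_\nu L+\frac12\mathbb E_\nu\|v\|^2-(1-\gamma_i)\|\bar v\|^2$. Along an exact sampler,*
$$dA_i=\big[(1-\eta)D_i+\eta(2\gamma_i-1)\|\bar v\|^2\big]du+\sqrt{2\eta}\,\langle\bar v,dW\rangle,$$
*and $\gamma_i$ has drift $(1-\eta)\gamma_i(1-\gamma_i)D_i$. Moreover,*
$$D_i\ge A_i-\log\frac{\pi_i}{\pi_{\min}}+\Big(\gamma_i-\frac12\Big)\mathbb E_\nu\|v\|^2 .\tag{4}$$

*Proof.* We have $\rho_u^2\nabla\log p_u=\hat\mu-y$ and $\hat\mu-\mu_i=-\rho_u(1-\gamma_i)\bar v$. Hence
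$$dz=-\big[\eta z+(1+\eta)(1-\gamma_i)\bar v\big]du+\sqrt{2\eta}\,dW .\tag{5}$$
Since $\dot v_j=v_j$, the drift of $L_j$ is
$$(1-\eta)L_j+\tfrac{1+\eta}{2}\|v_j\|^2-(1+\eta)(1-\gamma_i)\langle\bar v,v_j\rangle .$$
Itô's formula gives $dA_i=\mathbb E_\nu\,dL-\eta(\mathbb E_\nu\|v\|^2-\|\bar v\|^2)\,du$, and collecting terms proves the first claim. The second follows from
$$d\gamma_i=\gamma_i(1-\gamma_i)\big[dA_i+\eta(1-2\gamma_i)\|\bar v\|^2du\big].$$
For (4), use (3), $\nu_j\le1$ and $\|\bar v\|^2\le\mathbb E_\nu\|v\|^2$. ∎

**Lemma A.2.** *Under equal weights and Assumption 5.1, there are $c,c_0>0$ such that $\|\bar v\|^2\ge c$ whenever $u\le U$ and $0\le A_i(y,u)\le a(u)+c_0$.*

*Proof.* Choose $c_0$ with $A_i(\mu_i,u)\ge a(u)+2c_0$ for all $i$ and $u\le U$. Suppose $\bar v\to0$ along a sequence of points in the stated range. Pass to a subsequence on which the times, the vectors $\nu$ and the values $A_i$ converge, to $u$, $\nu^*$ and $A^*$.

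Then $\mathbb E_{\nu^*}v=0$ at every noise level, so $\mathbb E_{\nu^*}L=\frac12\mathbb E_{\nu^*}\|v\|^2$ along the sequence. Taking limits in (3) on the support of $\nu^*$ gives $\frac12\mathbb E_{\nu^*}\|v\|^2=A^*+\mathrm{Ent}(\nu^*)$ at time $u$. By Jensen's inequality,
$$e^{-A_i(\mu_i,u)}=\sum_{j\ne i}e^{-\|v_j\|^2/2}\ge\exp\Big(\mathrm{Ent}(\nu^*)-\tfrac12\mathbb E_{\nu^*}\|v\|^2\Big)=e^{-A^*}.$$
Thus $A_i(\mu_i,u)\le a(u)+c_0$, a contradiction. ∎

The next lemma compares the undetected-error and erasure probabilities of Forney's (1968) threshold decoder. Its proof adapts Lévy's reflection argument.

**Lemma A.3.** *Take equal weights and $\theta\in(\frac12,1)$. Under $p_0$, let $q=\mathbb P(\max_i\gamma_i<\theta)$ and $q'=\sum_i\mathbb E[1-\gamma_i;\gamma_i\ge\theta]$. Then $q'\le\frac{1-\theta}{2\theta-1}q$.*

*Proof.* The sets $\{\gamma_i=\theta\}$ are null, because $\gamma_i$ is analytic and nonconstant. Put $r=(1-\theta)/\theta<1$ and $V=\rho_0^2$. Fix $i$, and define
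$$Q_t(b)=\sum_{j\ne i}\exp\Big(-\frac{\langle b,\mu_i-\mu_j\rangle+\|\mu_i-\mu_j\|^2/2}{t}\Big).$$
This is $e^{-A_i}$ at the point $\mu_i+b$ and noise variance $t$. Write $Q_t=Q_t(B_t)$ for a standard Brownian motion $B$, and let $\tau=\inf\{t>0:Q_t\ge r\}$.

By time inversion, $t\mapsto Q_{1/t}$ is a positive continuous martingale that tends to zero. Optional stopping gives
$$\mathbb P(\tau\le V)=\mathbb E\min(1,Q_V/r).$$

The sets $C_t=\{b:Q_t(b)<r\}$ are convex. Every exponent is negative on $C_V$, so $C_V\subseteq C_t$ for $t\le V$. On $\{\tau\le V\}$ we therefore have $B_\tau\notin C_V$. By convexity, at most one of the points $B_\tau\pm(B_V-B_\tau)$ lies in $C_V$. The strong Markov property now gives $\mathbb P(\tau\le V)\le2\,\mathbb P(Q_V\ge r)$.

Together these yield $\mathbb E[Q_V;Q_V<r]\le r\,\mathbb P(Q_V\ge r)$. Averaging over $i$ gives $q'\le r(q+q')$, which is the claim. ∎

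## Appendix B. Proofs

### B.1 Proof of Theorem 4.1

**(1)** The condition $\gamma_i>\theta_i$ says that $A_i>\log(\pi_i/\pi_{\min})\ge0$. By (4), $\dot A_i=D_i>0$ while it holds, so it holds forever.

Since $\|v_j\|\ge\ell/\rho_0$, equations (5) and (4) give
$$\|\dot z\|\le(1-\gamma_i)\frac{\rho_0}{\ell}\,\mathbb E_\nu\|v\|^2\le\frac{\rho_0}{\ell}\,\frac{(1-\gamma_i)\dot A_i}{\gamma_i-1/2}=\frac{\rho_0}{\ell}\,\frac{\dot\gamma_i}{\gamma_i(\gamma_i-1/2)}.$$
Integrating over $\gamma_i\in[g,1]$ gives $\|z_u-z_0\|\le\frac{2\rho_0}{\ell}\log\frac g{2g-1}$. Multiplying by $\rho_u$ proves the bound.

**(2)** Let $j$ be a lightest mode other than $i$, and put $b=\log(\pi_i/\pi_j)$. The log-odds of $\theta_i$ is $\max(b,0)$. First keep only modes $i$ and $j$, at distance $\Delta\rho_0$. By Lemma A.1, $A=A_i=-A_j$ satisfies
$$\dot A=A-b+\tfrac12\Delta^2e^{2u}\tanh(A/2).\tag{6}$$
Start from any $A(0)<\max(b,0)$.

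- If $b\le0$ and $\Delta$ is large, then $\dot A<-1$ forever.
- If $b>0$, the solution for $\Delta=0$ tends to $-\infty$. For small $\Delta>0$, the solution therefore passes below any prescribed level.

In both cases we can arrange that $\gamma_j>\theta_j$ at a finite time. Now restore the other modes far away. As they recede, their effect on the vector field and on the responsibilities vanishes uniformly on compact sets. The strict inequalities persist, and part 1 gives convergence to $\mu_j$. ∎

### B.2 Proof of Theorem 4.2

Put $m=n-1$ and $t=e^u\in[1,n]$. Dots in this proof are $t$-derivatives. We send $\delta\to0$, and constants depend only on $k,n,\varepsilon$.

**The counter.** Let $T(x)=\mathrm{dist}(x,2m\mathbb Z)$, and define
$$x_1=t-1,\qquad x_{r+1}=m\big(x_r+\tfrac12\big),\qquad w_r^*=1+T(x_r).$$
Let $j_r(t)\in\{1,\dots,n\}$ be the integer nearest to $w_r^*$. It changes exactly when $x_r$ crosses a half-integer, and $j_r-1$ has the parity of the integer nearest to $x_r$. Hence
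$$w_1^*=t,\qquad \dot w_{r+1}^*=m^r(-1)^{j_r-1}.\tag{7}$$

The variable $x_k$ traverses an interval of length $m^k$. So the changes of $(j_1,\dots,j_k)$ divide $[1,n]$ into at least $m^k$ intervals.

These intervals carry distinct tuples. Given two of them, take the least $r$ such that $j_r$ changes between them. By (7), $w_r^*$ is strictly monotone in between, so $j_r$ cannot return to its earlier value.

**The mixture.** Take an orthonormal basis $e_1,\dots,e_k,f_2,\dots,f_k,e_*$ of $\mathbb R^{2k}$, and set $f_1=e_2-e_1$ and $f_{k+1}=0$. For $r\le k$ and $j\le n$, define
$$\mu_{rj}=e_r+\delta^r\big(jf_r+km^r(-1)^{j-1}f_{r+1}\big)-\frac{\delta^{2r-1}j^2}{\varepsilon}\,e_* .$$
Take $\rho_0=\delta^{k+1}$, so that $\ell/\rho_0\ge1/\delta$.

All modes lie in the hyperplane $P=\{y:\sum_r\langle y,e_r\rangle=1\}$, of dimension $2k-1$. Orthogonal projection onto $P$ preserves responsibilities and maps DDIM trajectories to DDIM trajectories. We may therefore work in $\mathbb R^{2k}$ and project at the end.

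With $X=ty$ and $\beta=t/\rho_0^2$, exact DDIM becomes
$$\dot X=\hat\mu,\qquad \gamma_{rj}\propto e^{\beta E_{rj}},\qquad E_{rj}=\langle X,\mu_{rj}\rangle-\tfrac t2\|\mu_{rj}\|^2 .$$
Write $Z_r=\sum_je^{\beta E_{rj}}$, $\Gamma_r=\sum_j\gamma_{rj}$ and $\nu^r_j=\gamma_{rj}/\Gamma_r$. Also define $w_1=t+\langle X,f_1\rangle$, and $w_r=\delta^{1-r}\langle X,f_r\rangle$ for $r\ge2$.

**The trajectory.** We prescribe it at the final time $t=n$. Set $\langle X,e_*\rangle=\varepsilon/2$, $\langle X,e_2\rangle=0$, and $w_r=w_r^*(n)$ for $r\ge2$.

For each $r\ne2$, choose $\langle X,e_r\rangle$ so that $Z_r=Z_2$. This coordinate affects only $Z_r$, and $\beta^{-1}\log Z_r$ has slope in $[1/2,1]$ with respect to it. When the coordinate is zero, $\beta^{-1}\log(Z_r/Z_2)=O(\delta)$. So the required value exists and is $O(\delta)$.

**The clusters stay tied.** Since $\mu_{rj}=e_r+O(\delta)$, we have $\dot E_{rj}=\Gamma_r-\frac12+O(\delta)$. Therefore
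$$\frac d{dt}\log Z_r=\frac{\log Z_r-\mathrm{Ent}(\nu^r)}{t}+\beta\Big(\Gamma_r-\frac12+O(\delta)\Big).$$
The Lipschitz function $\Lambda=\max_{r,r'}\log(Z_r/Z_{r'})$ thus satisfies, almost everywhere,
$$\dot\Lambda\ge\beta\Big(\frac{1-e^{-\Lambda}}k-C\delta\Big)-\log n .$$
As $\beta\delta\to\infty$, the right side is positive whenever $\Lambda\ge C'\delta$, for a suitable $C'$. But $\Lambda(n)=0$, so $\Lambda<C'\delta$ throughout. Hence $\Gamma_r=1/k+O(\delta)$ on $[1,n]$.

**The digits follow the counter.** Projecting $\dot X=\hat\mu$ onto $e_*$, $f_1$ and $f_{r+1}$ gives
$$\langle X,e_*\rangle=\tfrac\varepsilon2+O(\delta),\qquad w_1=t+O(\delta),\qquad \dot w_{r+1}=m^r\,\mathbb E_{\nu^r}(-1)^{j-1}+O(\delta).\tag{8}$$
In particular, all $w_r$ are bounded. We also have $\|\mu_{1j}\|^2=1-2\delta j+O(\delta^2)$, and $\|\mu_{rj}\|^2=1+O(\delta^{2r})$ for $r\ge2$. It follows that, for every $r$,
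$$E_{rj}=\langle X,e_r\rangle-\tfrac t2+\delta^{2r-1}\big(jw_r-\tfrac12j^2+O(\delta)\big).\tag{9}$$

We claim that $w_r\to w_r^*$ uniformly. For $r=1$ this is in (8). Suppose it holds for $r$. Since $\beta\delta^{2r-1}\to\infty$, equation (9) shows that $\nu^r$ concentrates on $j_r(t)$, uniformly on compact sets that avoid the times with $x_r\in\frac12+\mathbb Z$. Now integrate (8) backward from $t=n$ and compare with (7). Dominated convergence gives the claim for $r+1$.

On compact subintervals of each open interval of the counter, the responsibilities thus converge uniformly to the uniform distribution on $S=\{(r,j_r):r\le k\}$.

Finally, $\hat\mu=\bar e+O(\delta)$, where $\bar e=\frac1k\sum_re_r$ is normal to $P$ and lies in $P$. The projection of $y=X/t$ is therefore $\bar e+\frac{\varepsilon}{2t}e_*+O(\delta)$. The centroid of $S$ is $\bar e+O(\delta)$, and its members are $\sqrt2+O(\delta)$ apart. All claims follow for small $\delta$. They extend to nearby starting points by continuity. ∎

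### B.3 Proof of Theorem 5.2

Couple the learned and exact samplers through the same $y_0$, $W$ and process $\eta$. Their noise terms are then identical. By uniqueness for Lipschitz equations, the paths agree until the exact path first enters $R_u$. Since $a(U)\ge a(0)$,
$$\mathbb P(H)\le\mathbb P^{\rm exact}(M)\quad\text{for every }s\in\mathcal S.\tag{10}$$

**(1)** For $A_i>0$, inequality (4) shows that exact DDIM satisfies
$$\dot A_i\ge A_i+\frac{\ell^2}{2\rho_u^2}\tanh\frac{A_i}2 .$$
By comparison with (2), the inequality $A_i\ge a$ persists once it holds. Thus $M=\{y_0\in R_0\}$, and the coupling proves both claims.

**(2)** Fix $0<\zeta<\min(a(0),U)/4$. For large $K$, define
$$\chi(A,u)=\min\Big\{1,\frac{(A-\zeta)_+}{\zeta},\frac{(a(u)-A)_+}{\zeta}\Big\},\qquad s=\nabla\log p_u-K\sum_i\chi(A_i,u)\nabla A_i .$$
This is a gradient field. At most one $A_i$ is positive, so the perturbation vanishes outside $R_u$. Both $\nabla A_i$ and $\nabla^2A_i$ are bounded, so $s\in\mathcal S$.

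Let $G$ be the event that $\max_iA_i\le a(u)-2\zeta$ at some time $u\le U-\zeta$. We show that
$$\mathbb P(G\setminus H)\to0\quad\text{as }K\to\infty,\text{ uniformly over }\eta\le\bar\eta.\tag{11}$$

By (3), $\mathbb E_\nu L=A_i+\mathrm{Ent}(\nu)$. So on $\{0\le A_i\le a+c_0\}$, Lemmas A.1 and A.2 bound the drift of $A_i$ above by $C-Kc\chi$. Its martingale part $\mathsf m_i$ satisfies $d[\mathsf m_i]\le C\,du$ everywhere. Here $C$ does not depend on $K$, $\zeta$ or the policy.

Put $\lambda=Kc-C$. Let $\Omega_K$ be the event that
$$\mathsf m_i(u')-\mathsf m_i(u)<\zeta+\tfrac\lambda2(u'-u)\quad\text{for all }i\text{ and all }u\le u'\le U.$$
By the Dambis–Dubins–Schwarz theorem, each $\mathsf m_i$ is a Brownian motion run on a $C$-Lipschitz clock. Uniform continuity of Brownian paths on $[0,CU]$ gives $\mathbb P(\Omega_K)\to1$, uniformly in the policy.

On $\Omega_K$, over any interval $[u,u']$ spent in the shell $2\zeta\le A_i\le a-\zeta$,
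$$A_i(u')-A_i(u)<\zeta-\tfrac\lambda2(u'-u).\tag{12}$$

Work on $G\cap\Omega_K$, let $\tau$ be a time witnessing $G$, and fix $i$. Since $a$ is nondecreasing, (12) prevents $A_i$ from climbing from $a-2\zeta$ to $a-\zeta$. So $A_i<a-\zeta$ after $\tau$. For large $K$, (12) also prevents $A_i$ from staying in the shell on all of $[\tau,U]$. Hence $A_i\le2\zeta$ at some time in $[\tau,U]$. By (12) again, it stays below $3\zeta<a(0)$ afterwards. This holds for every $i$, which proves (11).

Finally, $\mathbb P(G)\ge p_0(\max_iA_i\le a(0)-2\zeta)$, which tends to $q$ as $\zeta\to0$. Choose $\zeta$ first and then $K$.

**(3)** Use the same $s$. By (10) and (11), the equality follows if $\mathbb P(G)\ge\mathbb P^{\rm exact}(M)-o(1)$ as $\zeta\to0$, uniformly in $K$. Starting points in $R_0$ were just treated.

On $M\cap\{y_0\notin R_0\}$, let $\tau$ be the exact path's first entry time. By part 1, $\tau\in[u_1,u_2)$. Discarding probability $o(1)$, we may assume $\tau\le u_2-2\zeta$. At time $\tau$, the learned path has $A_i=a(\tau)$ for some $i$.

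Follow it for time $\zeta$, or until $A_i-a$ leaves $(-2\zeta,c_0)$. During this period,
$$A_i(u)-a(u)\le C\zeta+\mathsf m_i(u)-\mathsf m_i(\tau),\qquad 2c\,du\le d[\mathsf m_i]\le C\,du .$$
With probability $1-o(1)$, a Brownian motion falls below $-(C+2)\zeta$ by time $2c\zeta$ and stays below $c_0/2$ until time $C\zeta$. In that case $A_i-a$ exits at $-2\zeta$, so $G$ occurs.

For strictness, note that $q<1$ by Assumption 5.1. The open set $R_{u_2}$ is nonempty, because the disjoint nonempty closed sets $\{A_i\ge a(u_2)\}$ cannot cover $\mathbb R^d$. The exact DDPM transition from $u_1$ to $u_2$ has a positive density. So paths that start outside $R_0$ enter with positive probability. ∎

### B.4 Proof of Theorem 5.3

**(1)** Suppose $\gamma_i(y_0,0)\ge\theta$. By Lemma A.1, under the exact score, $1-\gamma_i$ is a nonnegative supermartingale until the first entry time. At that time it equals $1-\theta$. Optional stopping, (10) and Lemma A.3 give
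$$h(\eta)\le q+\frac{q'}{1-\theta}\le\frac{2\theta}{2\theta-1}\,q .$$

For two modes, put $\Delta=\ell/\rho_0$. Under $p_0$, the log-odds $A_1$ has density
$$c_\Delta\,e^{-A^2/(2\Delta^2)}\cosh(A/2),\qquad c_\Delta=\frac{e^{-\Delta^2/8}}{\sqrt{2\pi}\,\Delta}.$$
As $\Delta\to\infty$, dominated convergence gives
$$q\sim4c_\Delta\sinh(a/2),\qquad q'\sim2c_\Delta e^{-a/2},\qquad \frac{q'}q\to\frac{1-\theta}{2\theta-1}.\tag{13}$$

For DDPM, $\gamma_i$ is a martingale and $y_U\sim p_U$. Optional stopping therefore gives
$$q'\le(1-\theta)\big(\mathbb P^{\rm exact}(M)-q\big)+q'_U,$$
where $q'_U$ is $q'$ with $\Delta e^U$ in place of $\Delta$. By (13), $q'_U=o(q)$. Theorem 5.2(3) completes the proof.

**(2)** Put $\Delta_u=\ell/\rho_u$. The equation for $a$ is (6) with $b=0$. So the boundary of $R_u$ moves with exact DDIM, and $p_u(R_u)=q$.

Write $a(u)=\Delta_u^2/2-\omega_u\Delta_u$. By hypothesis $\omega_0>0$, and (5) gives $\dot\omega_u=\Delta_u/(1+e^{a(u)})>0$. Hence $a(u)<\Delta_u^2/2=A_i(\mu_i,u)$, which verifies Assumption 5.1. Moreover,
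$$q=\bar\Phi(\omega_u)-\bar\Phi(\Delta_u-\omega_u),$$
so $\omega_u\le\omega:=\bar\Phi^{-1}(q)$.

Exact DDPM is the time reversal of the noising process. Its path thus has the law of $\mu_I+B_{\rho_u^2}$, with $I$ a uniform label and $B$ an independent Brownian motion. Then $A_I=\Delta_u^2/2+\Delta_u\xi_u$, where $\xi$ is a centered stationary Gaussian process with covariance $e^{-|u-u'|}$.

If $\xi_u<-\omega$ at some time, then $A_I<a$ at that time. Either $M$ occurs, or $A_I\le-a$ throughout the window by continuity. The latter has probability at most $\bar\Phi(\Delta_U/2)$. By Theorem 5.2(3),
$$h(\mathrm{DDPM})\ge\mathbb P\Big(\min_{u\le U}\xi_u<-\omega\Big)-\bar\Phi(\Delta_U/2).$$

As $\sigma\to0$, we have $U\to\infty$ with $\omega$ fixed. The right side tends to one by the law of the iterated logarithm.

For fixed $U$ and this covariance, the theorem of Pickands (1969) states that
$$\mathbb P\Big(\max_{u\le U}\xi_u>\omega\Big)\sim U\omega^2\,\bar\Phi(\omega)\qquad(\omega\to\infty).$$
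As $\Delta_0\to\infty$, we have $\bar\Phi(\omega)=q\to0$ and $\omega^2\sim2\log(1/q)$. By (13) with $a=a(0)$, $\bar\Phi(\Delta_U/2)=o(q)$. The stated bound follows by the symmetry of $\xi$. ∎
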